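# A Nonconvergence Theorem for a Proximal-Type Algorithm in a Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid proximal algorithm studied by Reich and Sabach depends on a Legendre function, which may be adapted to the underlying space. We construct a reflexive Banach space of density character $\aleph_1$ in which no real-valued Legendre function works. For each such function there are a starting point and a maximal monotone operator with zeroes such that a hyperplane strictly separates the exact iterates, with constant parameters, from the zero set. With two operators and suitable parameters, the algorithm can be made to fail from any prescribed starting point. In contrast, every separable reflexive space carries a Legendre function for which the conclusion of the Reich–Sabach strong convergence theorem holds.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $X^*$ is its dual and $\langle\cdot,\cdot\rangle$ is the pairing between them. Given maximal monotone operators $A_1,\dots,A_N:X\to2^{X^*}$, we look for a point of $Z:=\bigcap_iA_i^{-1}(0)$.

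For one operator with zeroes in a Hilbert space, the proximal point algorithm converges weakly [21], but not always strongly [13]. Solodov and Svaiter [22] obtained strong convergence by projecting the starting point onto the intersection of two half-spaces, a device which goes back to Haugazeau [14]. Their method was carried over to Banach spaces by Kamimura and Takahashi [15] and by Gárciga Otero and Svaiter [12]; see also [2]. Reich and Sabach [19] treated the following version, in which $f$ is a Legendre function, $\operatorname{proj}^f$ is the Bregman projection and the parameters $\lambda_n^i$ are positive:

$$
\begin{cases}
x_0\in X,\\
\eta_n^i=\xi_n^i+\dfrac1{\lambda_n^i}\big(\nabla f(y_n^i)-\nabla f(x_n)\big),\qquad \xi_n^i\in A_iy_n^i,\\
H_n^i=\{x:\langle\xi_n^i,x-y_n^i\rangle\le0\},\qquad H_n=\bigcap_{i=1}^NH_n^i,\\
W_n=\{x:\langle\nabla f(x_0)-\nabla f(x_n),x-x_n\rangle\le0\},\\
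x_{n+1}=\operatorname{proj}^f_{H_n\cap W_n}(x_0),\qquad n=0,1,2,\dots
\end{cases}\tag{1.1}
$$

We call the algorithm *exact* if all the errors $\eta_n^i$ vanish. We call a Legendre function $f:X\to\mathbb R$ *adequate* if every sequence satisfying (1.1) converges strongly to $\operatorname{proj}^f_Z(x_0)$ whenever $Z\ne\varnothing$ and, for each $i$,

$$\liminf_n\lambda_n^i>0,\qquad\lambda_n^i\eta_n^i\to0,\qquad\limsup_n\langle\eta_n^i,y_n^i\rangle\le0.$$

Theorem 1 of [19] states that $f$ is adequate if it is bounded, uniformly Fréchet differentiable and totally convex on bounded sets.

The freedom to choose $f$ is meant in [19] to make the method available in all reflexive spaces. However, total convexity on bounded sets implies uniform convexity on bounded sets [7], and so forces $X$ to be superreflexive [4]. Uniformity assumptions of the same kind appear in later work, such as [8, Theorem 3.2]. Methods which keep all previous half-spaces can dispense with them [16]. This leaves the question of whether every reflexive space has an adequate function for (1.1).

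The answer is negative. We construct a reflexive space of density character $\aleph_1$ in which, for every Legendre function $f:X\to\mathbb R$, the exact algorithm fails for some starting point and a single operator (Theorem 1). The parameters may form any nondecreasing sequence, and no weak cluster point of the iterates is a zero. For two operators, even choosing $f$ in terms of $x_0$ does not help: the algorithm can fail from any given starting point, provided that the parameters are nondecreasing and $\lambda_1/\lambda_0$ is large (Theorem 2). The space is as small as possible, because every separable reflexive space has an adequate function (Theorem 3).

Our space is in the spirit of the examples of Benyamini and Starbird [3] and of Kutzarova and Troyanski [17]. The latter found a reflexive space in which every equivalent norm is almost flat, near suitable points, in some fixed direction. Such points alone do not make (1.1) fail. We need an infinite chain of overlapping almost flat pieces, and a monotone operator which keeps the iterates on this chain.

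Section 2 contains background material and the definition of the space. The chain is built in Section 3. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6, respectively. Section 7 deals with convex minimization.

## 2. Preliminaries

**2.1. Legendre functions.** All Legendre functions below are real-valued. Such a function $f$ is continuous, strictly convex and Gâteaux differentiable, and $\nabla f$ maps $X$ bijectively onto an open subset of $X^*$. Its Bregman distance is

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

The function $D_f(\cdot,x)$ has bounded sublevel sets, and it has a unique minimizer $\operatorname{proj}^f_C(x)$ on each nonempty, closed and convex set $C$. For these facts see [1]. Since $\nabla f$ is strictly monotone, $x_n$ and $\eta_n^i$ determine at most one pair $(y_n^i,\xi_n^i)$ in (1.1).

We may add an affine function to $f$, translate the variable, multiply $f$ by a positive constant, or replace $f$ with $f(R\,\cdot)/R$, where $R>0$. If the operators and the starting point are transformed accordingly, these operations preserve the exact algorithm and its parameters.

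We say that $f$ is *normalized* if $f(0)=0$, $\nabla f(0)=0$ and $f$ is Fréchet differentiable at $0$. Then $f\ge0$ and $\nabla f$ is norm continuous at $0$. A continuous convex function on a reflexive space is Fréchet differentiable on a dense set [18], so every Legendre function can be normalized.

**2.2. Projections onto half-spaces.** Let $k_1,\dots,k_m$ be continuous affine functions and let $y\in C:=\bigcap_j\{k_j\ge0\}$. By the Lagrange multiplier rule, $y=\operatorname{proj}_C^f(x_0)$ if and only if there are $\mu_j\ge0$ such that

$$\langle\nabla f(y)-\nabla f(x_0),x-y\rangle=\sum_j\mu_jk_j(x)\qquad\text{for all }x\in X.\tag{2.1}$$

**2.3. A class of reflexive spaces.** Call a finite set $F\subset[0,1]$ *admissible* if $|F|\operatorname{diam}F\le1$. We say that $X$ has *property* (P) if there are an uncountable set $\Gamma\subset[0,1]$ and a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ in $X\times X^*$ such that $\|e_\gamma^*\|\le1$ and

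$$\Big\|\sum_{\gamma\in F}e_\gamma\Big\|\le1\qquad\text{for every admissible }F\subset\Gamma.$$

Every infinite subset of $[0,1]$ contains admissible sets of all sizes. Hence, for $\xi\in X^*$ and $\varepsilon>0$, only finitely many $\gamma$ satisfy $|\langle\xi,e_\gamma\rangle|>\varepsilon$. In particular, every sequence of distinct vectors $e_\gamma$ is weakly null.

**Proposition 1.** *There is a reflexive Banach space of density character $\aleph_1$ with property* (P).

**Proof.** Take $\Gamma\subset[0,1]$ of cardinality $\aleph_1$, and let $K\subset c_0(\Gamma)$ consist of the characteristic functions of the admissible subsets of $\Gamma$, including the empty set. A pointwise limit of such functions is the characteristic function of a set all of whose finite subsets are admissible. If this set contains two points at distance $d>0$, then it has at most $1/d$ elements. It is therefore admissible. Thus $K$ is bounded and pointwise compact, and hence weakly compact.

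By the theorem of Davis, Figiel, Johnson and Pełczyński [9], there is a bounded linear injection $j$ of a reflexive space into $c_0(\Gamma)$ such that the image of the unit ball contains $K$. Give this space the equivalent norm $\max\{\|x\|,\|jx\|_\infty\}$. Put $e_\gamma=j^{-1}(1_{\{\gamma\}})$ and $\langle e_\gamma^*,x\rangle=(jx)(\gamma)$. The closed linear span of the vectors $e_\gamma$ is the required space. ∎

## 3. A Chain of Almost Flat Pieces

The essential point of the next result is that the direction $z$ does not depend on $n$. From now on, the constants implicit in $O(\cdot)$ are independent of $\delta$ and of all indices, and $\delta$ is assumed to be sufficiently small.

**Proposition 2.** *Let $X$ have property* (P) *and let $f$ be a normalized Legendre function on $X$. Let $e\in X$, $b\in X^*$ and $\kappa\in(0,10^{-3}]$ satisfy $\langle b,e\rangle=1$ and $\kappa\|e\|<1/2$. Then there are arbitrarily small $R>0$ for which the following holds after $f$ is replaced with $f(R\,\cdot)/R$.*

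*We have $\|\nabla f(x)\|\le\kappa$ whenever $\|x\|\le10$, and there are $\rho\in(0,\kappa]$, $w,z\in X$ and $h\in X^*$ with*

$$\|w\|\le1=\|z\|=\|h\|=\langle h,z\rangle,\qquad\langle b,z\rangle=0,$$

*which have the following property. Let $\delta>0$ be small, and put $\delta_{-1}=\delta$ and $u_{-1}=0$. Then for $n\ge0$ there are numbers $\delta_n\in(0,\delta_{n-1}^3]$, vectors $u_n\in\ker h\cap\ker b$ with $\|u_n\|\le1$, and points $v_n^1,v_n^2$, with $v_0^1=v_0^2$, such that, with $q_n^i:=\nabla f(v_n^i)$:*

(a) *$v_n^i=w+t_n^iu_{n-1}+u_n+\theta_n^iz+O(\delta_{n-1}^3)$, where $\theta_0^i=\frac12$ and, for $n\ge1$,*
$$\theta_n^1=\tfrac34,\qquad\theta_n^2=\tfrac14,\qquad\tfrac12\delta_{n-1}\le1-t_n^1\le2\delta_{n-1},\qquad1-t_n^2=\tfrac14\delta_{n-1};$$

(b) *$\langle q_n^i,u_n\rangle=\rho+\delta_n+O(\delta_n^3)$, $\ \langle q_n^i,z\rangle=O(\delta_n^3)$, and $\langle q_n^i,u_m\rangle=O(\delta_{\min\{m,n\}}^3)$ for $m\ne n$.*

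*In addition, for $n\ge1$:*

(c) *$\langle q_{n-1}^1-q_n^i,x\rangle=O(\delta_{n-2}^3)$ for $x=e$ and for $x=u_m$ with $m\notin\{n-1,n\}$;*

(d) *$D_f(v_n^1+\alpha u_{n-1}+\beta z,\,v_n^1)=O(\delta_n^4)$ for $|\alpha|\le\frac14\delta_{n-1}$ and $-\frac12\le\beta\le0$;*

(e) *$\langle q_{n-1}^1+b,\,v_n^1-v_{n-1}^1\rangle=0$.*

**Proof.** Take any $r>0$ so small that $\|\nabla f(x)\|\le\kappa$ for $\|x\|\le10r$. The supremum $\varphi$ of the affine functions tangent to $f$ at the points of this ball is convex and $\kappa$-Lipschitz on $X$, and it agrees with $f$ on the ball. The set $\Gamma'=\{\gamma\in\Gamma:\langle b,e_\gamma\rangle=0\}$ is uncountable.

**Claim 1:** *There are distinct points $\gamma,\gamma_1,\gamma_2,\ldots\in\Gamma'$ with $\gamma_k\to\gamma$, and a closed subspace $Y$ containing $e$ and all $e_{\gamma_k}$, such that*

$$\lim_k\varphi(x+te_{\gamma_k})=\varphi(x+te_\gamma)\qquad(x\in Y,\ t\in\mathbb R).\tag{3.1}$$

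Given a finite list $(x_1,t_1),\dots,(x_m,t_m)$ in $X\times\mathbb R$, the points

$$\big(\beta,\varphi(x_1+t_1e_\beta),\dots,\varphi(x_m+t_me_\beta)\big),\qquad\beta\in\Gamma',$$

form a subset of $\mathbb R^{m+1}$. So countably many indices $\beta$ yield a dense subset of it. Adjoining such indices in countably many rounds, we obtain a countable set $\Gamma_0\subset\Gamma'$ which contains them for every list in which the $t_j$ are rational and the $x_j$ lie in the rational span of $\{e\}\cup\{e_\beta:\beta\in\Gamma_0\}$.

Let $Y$ be the closure of this span and fix $\gamma\in\Gamma'\setminus\Gamma_0$. Enumerating the rational pairs $(x,t)$, we find $\gamma_k\in\Gamma_0$ such that $\gamma_k\to\gamma$ and (3.1) holds for all these pairs. As $\varphi$ is Lipschitz, (3.1) holds on $Y\times\mathbb R$. Since $\gamma_k\ne\gamma$, a subsequence has distinct terms. This proves Claim 1.

Put $z=e_\gamma$ and $h=e_\gamma^*$. We now pass to iterated limits, as in the theory of spreading models [6]. An *$a$-block* is a vector $u=e_{\gamma_{k_1}}+\dots+e_{\gamma_{k_a}}$ with $k_1<\dots<k_a$ and $\|u\|\le1$. The norm condition is automatic when $k_1$ is large. Both $h$ and $b$ vanish on blocks.

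Fix a free ultrafilter $\mathcal U$ on the positive integers, and write $\lim_{u;a}$ for $\lim_{k_1,\mathcal U}\cdots\lim_{k_a,\mathcal U}$. This is the limit along an ultrafilter on the set of $a$-blocks, and along it $u$ tends weakly to zero.

For a convex and $\kappa$-Lipschitz function $\psi$ on $Y$, define another such function by

$$T_t\psi(x)=\lim_{k,\mathcal U}\psi(x+te_{\gamma_k}).$$

The operator $T_t$ preserves order. By weak lower semicontinuity and convexity in $t$, we have $\psi\le T_t\psi\le T_{t'}\psi$ for $0\le t\le t'$. The functions

$$G_a(x,t):=T_t^a\varphi(x)=\lim_{u;a}\varphi(x+tu)\qquad(x\in Y,\ t\ge0)$$

are jointly convex and $\kappa$-Lipschitz in each variable. They increase with $a$, and so converge uniformly on compact sets to a function $G$ with the same two properties.

By (3.1), $T_\theta\varphi(x)=\varphi(x+\theta z)$. Consequently, for $t,\theta\in[0,t']$,

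$$G_{a'}(x,t')\le\lim_{u;a}\ \lim_{u';a'}\varphi(x+tu+t'u'+\theta z)\le G(x,t'),\tag{3.2}$$

because the middle term equals $T_t^aT_{t'}^{a'}T_\theta\varphi(x)$. Also $G(x,t)\ge\varphi(x+tz)\ge\varphi(x)=G(x,0)$ for all $t\geq0$. The strict convexity of $f$ therefore gives

$$G(x,t)>G(x,0)\qquad(\|x\|\le r,\ 0<t\le r).\tag{3.3}$$

**Claim 2:** *There are $(w^j,R^j)\to(w,R)$ in $\mathbb Re\times(0,r)$ and $(\pi^j,\rho^j)\in\partial G(w^j,R^j)$ such that $\|w\|<R$, the sequence $\{\pi^j\}$ converges weakly to some $\pi\in Y^*$, $\ \rho^j\to\rho\in(0,\kappa]$, $\ \rho^j>\rho$, and*

$$\frac{\Lambda^j}{\rho^j-\rho}\to\rho R,\qquad\text{where}\quad\Lambda^j:=\langle\pi^j+b,w-w^j\rangle+\rho^j(R-R^j).\tag{3.4}$$

Let $s_0=r/\|e\|$ and $Q=[-s_0,s_0]\times[0,r]$. Put $\Phi(s,t)=G(se,t)$ on $Q$ and $\Phi=+\infty$ elsewhere, and let $E(s,t)=\Phi(s,t)+s$. On $Q$ we have $\Phi(s,t)\le\kappa(\|se\|+t)$. Since $\kappa\|e\|<1/2$, it follows that

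$$s\le0\ \text{ and }\ E(s,t)>0\quad\Longrightarrow\quad\|se\|<t.\tag{3.5}$$

By (3.3) and compactness, there is $\rho_*>0$ such that $\Phi(s,r)-\Phi(s,0)>2\rho_*r$ for $|s|\le s_0$. For $\rho\in[\rho_*,2\rho_*]$, let $I_\rho(s)$ be the interval of minimizers of $\Phi(s,t)-\rho t$ over $t\in[0,r]$. It does not contain $r$.

Fréchet differentiability at $0$ gives $\Phi(0,t)=o(t)$. So a point $t_*\in I_{\rho_*}(0)$ is positive, and $E_*:=\Phi(0,t_*)>0$. If $\rho>\rho_*$ and $t\in I_\rho(0)$, then $t\ge t_*$, whence $E(0,t)\ge E_*$. On the other hand, $E(-s_0,t)\le0$ on $[0,r]$ by (3.5).

The graph of $I_\rho$ over $[-s_0,0]$ is compact and its fibers are nonempty intervals, so it is connected. Therefore $E$ takes each value in $(0,E_*)$ on this graph. By (3.5), it does so at an interior point of $Q$. At that point $\Phi$ has a subgradient with second coordinate $\rho$.

Let $P=(I+\partial\Phi)^{-1}$. Then $p\mapsto(Pp,\,p-Pp)$ is a Lipschitz parametrization of the graph of $\partial\Phi$ by $\mathbb R^2$. Consider the Lipschitz map

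$$\Theta(p)=\big(E(Pp),\,(p-Pp)_2\big).$$

We have shown that each point of $(0,E_*)\times(\rho_*,2\rho_*)$ has the form $\Theta(p)$ with $Pp\in\operatorname{int}Q$. By Rademacher's theorem and the area formula [11, Chapter 3], the set on which $\Theta$ has no invertible derivative has an image of measure zero. So we may fix one of the points $p$ just found at which $\Theta'(p)$ exists and is invertible.

Write $Pp=(s,R)$ and $p-Pp=(\sigma,\rho)$, and put $w=se$. Then $\|w\|<R$ by (3.5). Choose $\bar p$ with $\Theta'(p)\bar p=(-\rho R,1)$. For large $j$, let $(s^j,R^j)$ and $(\sigma^j,\rho^j)$ correspond to $p+\bar p/j$, and put $w^j=s^je$. Then

$$j(\rho^j-\rho)\to1,\qquad j\big(E(s,R)-E(s^j,R^j)\big)\to\rho R.$$

The Hahn–Banach theorem gives $(\pi^j,\rho^j)\in\partial G(w^j,R^j)$ with $\langle\pi^j,e\rangle=\sigma^j$. By the subgradient inequalities,

$$0\le E(s,R)-E(s^j,R^j)-\Lambda^j\le(\sigma-\sigma^j)(s-s^j)+(\rho-\rho^j)(R-R^j)=O(j^{-2}).$$

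This yields (3.4). Since $\|\pi^j\|\le\kappa$ and $\rho^j\le\kappa$, passing to a subsequence proves Claim 2.

We now replace $f$ with $f(R\,\cdot)/R$ and rescale $\varphi$, $G_a$ and $G$ likewise. The subgradients are unchanged, and Claim 2 holds with $R=1$. Moreover, $f=\varphi$ and $\|\nabla f\|\le\kappa$ on the ball of radius $10$.

**Claim 3:** *There are sequences satisfying* (a)–(e).

We choose indices $j_n$, block sizes $a_n$, blocks $u_n$ and points $v_n^i$ in the order

$$j_0,a_0;\qquad j_1,a_1,u_0,v_0^i;\qquad j_2,a_2,u_1,v_1^i;\qquad\dots$$

Thus $j_n$ and $a_n$ are chosen after $u_{n-2}$ but before $u_{n-1}$.

*Choice of $j_n$ and $a_n$.* Denote the terms with index $j_n$ in Claim 2 by $w_n,R_n,\pi_n,\rho_n,\Lambda_n$, and put $\delta_n=\rho_n-\rho$. Take $j_n$ so large that $0.9\le\Lambda_n/(\rho\delta_n)\le1.1$ and

$$\max\big\{\delta_n,\ \|w_n-w\|,\ |R_n-1|,\ |\langle\pi_n-\pi,x\rangle|\big\}\le\delta_{n-1}^3\qquad(x=e,u_0,\dots,u_{n-2}).\tag{3.6}$$

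Let $K_n$ be the compact set of all $(x,t,t',\theta)$ such that

$$x\in\operatorname{span}\{e,u_0,\dots,u_{n-2}\},\qquad\|x\|\le3,\qquad t,\theta\in[0,t'],\qquad t'\le2.$$

Take $a_n$ so large that $G(x,t')-G_{a_n}(x,t')\le\delta_n^8$ on $K_n$.

*Choice of $u_n$.* We take an $a_n$-block $u_n$ such that

$$|f(x+tu_{n-1}+t'u_n+\theta z)-G(x,t')|\le3\delta_n^8\quad\text{on }K_n,\tag{3.7}$$

$$\Big|\lim_{u;a_{n+1}}f(x+tu_n+t'u+\theta z)-G(x,t')\Big|\le2\delta_{n+1}^8\quad\text{on }K_{n+1},\tag{3.8}$$

$$|\langle\pi,u_n\rangle|\le\delta_n^3,\qquad|\langle q_m^i,u_n\rangle|\le\delta_n^3\quad(m<n,\ i=1,2).\tag{3.9}$$

This is possible because each condition holds on a member of the ultrafilter on $a_n$-blocks. For (3.9) this follows from weak convergence to zero. For the other two, note that equi-Lipschitz functions converge along the ultrafilter uniformly on compact sets. Then (3.8) follows from (3.2) and the choice of $a_{n+1}$, while (3.7) follows from (3.8) at the previous stage. When $n=0$, use (3.2) with $t=0$ to obtain (3.7).

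*Choice of $v_n^i$.* We use a perturbation argument of Brøndsted–Rockafellar type [5]. For $\frac12\le t\le1-\frac14\delta_{n-1}$ and $\theta\in\{\frac14,\frac12,\frac34\}$, let

$$\bar v=w_n+tu_{n-1}+R_nu_n+\theta z.$$

Let $B:\mathbb R^{n+3}\to X$ be the linear map which sends the unit vectors to $e,u_0,\dots,u_n,z$. Let $\bar q\in\mathbb R^{n+3}$ have the corresponding coordinates

$$\langle\pi_n,e\rangle,\ \langle\pi_n,u_0\rangle,\ \dots,\ \langle\pi_n,u_{n-2}\rangle,\ 0,\ \rho_n,\ 0,$$

where the zero belonging to $u_{n-1}$ is omitted if $n=0$. Since $\delta_n\le\delta^{3^{n+1}}$, we have $\|B\|\le\|e\|+n+2\le1/\delta_n$.

On the Euclidean ball $|c|\le\delta_n^3$, inequality (3.7) applies to $\bar v+Bc$. Together with $(\pi_n,\rho_n)\in\partial G(w_n,R_n)$, it gives

$$f(\bar v+Bc)-\bar q\cdot c\ge G(w_n,R_n)-3\delta_n^8\ge f(\bar v)-6\delta_n^8.$$

Hence the unique minimizer $c$ of $f(\bar v+Bc)-\bar q\cdot c+\frac12|c|^2$ on this ball satisfies $|c|\le4\delta_n^4$. In particular, it is an interior point. The point $v_n(t,\theta):=\bar v+Bc$ depends continuously on $t$ and satisfies

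$$v_n(t,\theta)=\bar v+O(\delta_n^3),\qquad\big|B^*\nabla f(v_n(t,\theta))-\bar q\big|=|c|\le4\delta_n^4.\tag{3.10}$$

Put $v_0^1=v_0^2=v_0(\frac12,\frac12)$. For $n\ge1$, put $v_n^2=v_n(1-\frac14\delta_{n-1},\frac14)$. From (3.6), (3.9), and (3.10) at the stages $n-1$ and $n$, we get

$$
\begin{aligned}
\langle q_{n-1}^1+b,\,v_n(t,\tfrac34)-v_{n-1}^1\rangle
&=\langle\pi_{n-1}+b,w-w_{n-1}\rangle+\rho_{n-1}(t-R_{n-1})+O(\delta_{n-1}^3)\\
&=\Lambda_{n-1}-\rho_{n-1}(1-t)+O(\delta_{n-1}^3).
\end{aligned}
$$

This is positive for $1-t=\frac12\delta_{n-1}$ and negative for $1-t=2\delta_{n-1}$. Let $t_n^1$ be an intermediate zero and put $v_n^1=v_n(t_n^1,\frac34)$. This completes the construction and gives (e).

*The remaining properties.* Property (a) follows from (3.6) and (3.10), and the first two estimates in (b) follow from (3.10). By (3.6), (3.9) and (3.10),

$$\langle q_n^i-\pi,x\rangle=O(\delta_{n-1}^3)\qquad\text{for }x=e\text{ and for }x=u_m,\ m\ne n.$$

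This gives (c). Combined with (3.9), it also gives the last estimate in (b).

Finally, the two points in (d) correspond to elements of $K_n$ with the same $x$ and $t'$. By (3.7), the values of $f$ at them differ by at most $6\delta_n^8$. By (3.10), $q_n^1$ is $O(\delta_n^4)$ at $u_{n-1}$ and at $z$. This proves (d). ∎

The next lemma supplies the monotonicity which we shall need.

**Lemma 1.** *In the setting of Proposition 2, fix $i\in\{1,2\}$ and $n\ge1$, and put $d=\delta_{n-1}$. Suppose that*

$$\|\zeta_n-(q_{n-1}^1-q_n^i)\|\le\delta_{n-1}^2.\tag{3.11}$$

*Then, up to $O(d^2)$, the values of $\zeta_n$ at $u_{n-1}$, $u_n$ and $z$ are $\rho+d$, $-\rho$ and $0$. Moreover,*

$$d/2\le\langle\zeta_n,v_n^i-w-\theta z\rangle\le2d\qquad(0\le\theta\le1).\tag{3.12}$$

*If $m>n$ and $\zeta_m$ satisfies* (3.11) *with $m$ in place of $n$, then*

$$\langle\zeta_n,v_n^i-v_m^i\rangle\ge d/2,\qquad\Big\langle\frac{\zeta_n}{\lambda_n}-\frac{\zeta_m}{\lambda_m},\,v_n^i-v_m^i\Big\rangle\ge0\quad\text{whenever }0<\lambda_n\le\lambda_m.\tag{3.13}$$

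**Proof.** We compute up to $O(d^2)$. The values of $\zeta_n$ come from (b). The pairing in (3.12) equals $S:=t_n^i(\rho+d)-\rho$, and $(1-2\rho)d-2d^2\le S\le d$. This proves (3.12).

By (b), $\zeta_n$ vanishes at $u_k$ for $k>n$. The functional $\zeta_m$ takes the values $\rho$ and $-\rho$ at $u_{m-1}$ and $u_m$, and vanishes at $u_k$ for $n-1\le k\le m-2$. By (a),

$$v_n^i-v_m^i=t_n^iu_{n-1}+u_n-u_{m-1}-u_m.$$

The values of $\zeta_n$ and $\zeta_m$ at this vector are therefore $S+\rho$ and $\rho$ if $m=n+1$, and $S$ and $0$ if $m>n+1$. So the exact values of both $\zeta_n$ and $\zeta_n-\zeta_m$ at $v_n^i-v_m^i$ are at least $d/2$. It remains to write

$$\frac{\zeta_n}{\lambda_n}-\frac{\zeta_m}{\lambda_m}=\Big(\frac1{\lambda_n}-\frac1{\lambda_m}\Big)\zeta_n+\frac{\zeta_n-\zeta_m}{\lambda_m}.\qquad∎$$

## 4. A Nonconvergence Theorem for a Single Operator

In this section $N=1$, and we omit the superscript $i=1$.

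**Theorem 1.** *Let $X$ be a reflexive Banach space with property* (P) *and let $f:X\to\mathbb R$ be a Legendre function. Then there is $x_0\in X$ with the following property. For every nondecreasing sequence $\{\lambda_n\}$ of positive numbers, there is a maximal monotone operator $A$ with $A^{-1}(0)\ne\varnothing$ such that the exact algorithm* (1.1) *generates a bounded sequence $\{x_n\}$ and, for some $h\in X^*$,*

$$\sup_n\langle h,x_n\rangle<\inf\{\langle h,x\rangle:x\in A^{-1}(0)\}.$$

*In particular, no weak cluster point of $\{x_n\}$ is a zero of $A$.*

**Proof.** Normalize $f$ and multiply it by a constant so that the range of $\nabla f$ contains the closed unit ball of $X^*$. Apply Proposition 2 with $\kappa=10^{-3}$, any unit vector $e$, and any $b$ with $\langle b,e\rangle=1$. The rescaling does not change the range of $\nabla f$. Define $x_0$ by $\nabla f(x_0)=-h$, and put

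$$\chi(x)=\langle h,x-w\rangle,\qquad g=f+\chi.$$

Then $\chi\le g$, and $g$ differs from $D_f(\cdot,x_0)$ by a constant.

We define the sequence first and the operator afterwards. Given $x_n$, put

$$\zeta_n=\nabla f(x_n)-q_n,\qquad k_n(x)=\langle\zeta_n,v_n-x\rangle,\qquad\ell_n(x)=\langle\nabla g(x_n),x-x_n\rangle,$$

and let $x_{n+1}$ minimize $g$ on $\{k_n\ge0\}\cap\{\ell_n\ge0\}$. Since $\ell_0=0$ and $\zeta_0=-\nabla g(v_0)$, we have $x_1=v_0$. Let $\bar w=w+\frac12z$.

**Claim 1:** *For each $n\ge1$, the point $x_n$ is well defined and*

$$g(x_n)\le\tfrac9{16},\qquad\|\nabla f(x_n)-q_{n-1}\|\le\delta_{n-1}^2,\qquad|\ell_n(\bar w)|\le2\kappa+3\sum_{m=0}^{n-2}\delta_m.$$

For $n=1$ this follows from $x_1=v_0=\bar w+u_0+O(\delta^3)$. Assume it for some $n$, and put $d=\delta_{n-1}$. Then (3.11) holds and $|\ell_n(\bar w)|\le3\kappa$. Consider the points

$$p=v_n+\alpha u_{n-1}+\beta z,\qquad|\alpha|\le d/4,\quad-\tfrac12\le\beta\le0.$$

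They satisfy $\|p\|\le4$ and $\|p-\bar w\|\le5/2$. Since $\ell_n(p)=\ell_n(\bar w)+\langle\nabla f(x_n)+h,p-\bar w\rangle$, property (a) and Lemma 1 give

$$\big|\ell_n(p)-\tfrac14-\beta\big|\le6\kappa,\qquad k_n(p)=-\alpha\rho+O(d^2).\tag{4.1}$$

The point with $\alpha=-d/4$ and $\beta=-\frac14+6\kappa$ satisfies both constraints. So $x_{n+1}$ exists, and $g(x_{n+1})\le\frac12+11\kappa\le\frac9{16}$.

By (2.1), $\ell_{n+1}=\mu\ell_n+\nu k_n$ for some $\mu,\nu\ge0$. We show that both multipliers are very close to $1$. The linear part of $\ell_n+k_n$ is $\nabla g(v_n)$. Hence there is a constant $C$ such that

$$g=C+\ell_n+k_n+D_f(\cdot,v_n).$$

In particular, $g(x_{n+1})\ge C$. By convexity, $g(p)\ge C+\ell_{n+1}(p)$. In view of (d), this means that

$$(\mu-1)\ell_n(p)+(\nu-1)k_n(p)\le D_f(p,v_n)=O(\delta_n^4).\tag{4.2}$$

By (4.1), at the four corners of the rectangle of parameters $(\alpha,\beta)$, the pair $(\ell_n(p),k_n(p))$ takes all four sign patterns, with $|\ell_n(p)|\ge1/5$ and $|k_n(p)|\ge\rho d/5$. Thus (4.2) implies

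$$|\mu-1|+|\nu-1|=O(\delta_n^4/d)=O(\delta_n^3).$$

It follows that

$$\|\nabla f(x_{n+1})-q_n\|=\|(\mu-1)\nabla g(x_n)-(\nu-1)\zeta_n\|=O(\delta_n^3),$$

which is at most $\delta_n^2$. By (3.12), we also have $|\ell_{n+1}(\bar w)|\le|\ell_n(\bar w)|+3d$. This proves Claim 1.

**Claim 2:** *The following subset of $X\times X^*$ is monotone:*

$$\{(v_n,\zeta_n/\lambda_n):n\ge0\}\ \cup\ \big\{(w+\tfrac34z,\,0),\ (w+\tfrac58z,\,-h/(2\lambda_0))\big\}.$$

Multiply all second coordinates by $\lambda_0$ and divide the pairs into three groups. The first consists of $(v_0,-h-q_0)$, the second of $(w+\frac58z,-h/2)$, and the third of all the others. The third group is monotone by (3.12) and (3.13), and its functionals have norm at most $3\kappa$.

On the three groups, $\chi$ equals $\frac12$, $\frac58$ and $\frac34$, respectively, up to $O(\delta^3)$. All first coordinates have norm at most $4$. So any two pairs $(x,\xi)$ and $(x',\xi')$ from different groups satisfy

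$$\langle\xi-\xi',x-x'\rangle\ge\tfrac12\cdot\tfrac18-32\kappa-O(\delta^3)>0.$$

This proves Claim 2.

Let $A$ be a maximal monotone extension of this set. It has the zero $w+\frac34z$. Monotonicity with respect to the last pair shows that $\chi\ge\frac58$ on $A^{-1}(0)$.

With $y_n=v_n$ and $\xi_n=\zeta_n/\lambda_n$, we have $H_n=\{k_n\ge0\}$ and $W_n=\{\ell_n\ge0\}$. So $\{x_n\}$ is the sequence generated by the exact algorithm. By Claim 1 and the minimality of $g(x_0)$,

$$\chi(x_n)\le g(x_n)\le\tfrac9{16}<\tfrac58\qquad\text{for all }n\ge0.$$

This gives both boundedness and strict separation. ∎

## 5. Two Operators and an Arbitrary Starting Point

The starting point in Theorem 1 depends on $f$. With two operators it can be prescribed, at the cost of a condition on the first two parameters.

**Theorem 2.** *Let $X$ be a reflexive Banach space with property* (P)*, let $f:X\to\mathbb R$ be a Legendre function and let $x_0\in X$. Then there is $L\ge1$ with the following property. For every nondecreasing positive sequence $\{\lambda_n\}$ with $\lambda_1\ge L\lambda_0$, there are maximal monotone operators $A_1,A_2$ with $Z\ne\varnothing$ such that the exact algorithm* (1.1)*, with $\lambda_n^1=\lambda_n^2=\lambda_n$, generates a bounded sequence $\{x_n\}$ and, for some $\xi\in X^*$,*

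$$\sup_{n\ge2}\langle\xi,x_n\rangle<\inf_{x\in Z}\langle\xi,x\rangle.$$

**Proof.** Normalize $f$ at a point other than $x_0$. Then $b:=-\nabla f(x_0)$ satisfies $\langle b,-x_0\rangle>0$. Choose $e$ and $\kappa$ as in Proposition 2 and apply it. The rescaling leaves $b$ unchanged and replaces $x_0$ with $x_0/R$. Taking $R$ small, we may therefore assume that $\langle b,x-x_0\rangle\ge1$ whenever $\|x\|\le4$.

Write $v_0=v_0^i$ and $q_0=q_0^i$, and put $\zeta_n^i=q_{n-1}^1-q_n^i$ for $n\ge1$. To prepare the initial step, let

$$\ell(x)=\langle q_0+b,x-v_0\rangle,\qquad\psi(x)=\langle h-\tau b,x-v_0\rangle,\qquad\tau=\frac{\langle h,v_0-x_0\rangle}{\langle b,v_0-x_0\rangle}=O(1).$$

Then $\psi(x_0)=0$, and $\ell(x_0)<0$ by strict monotonicity of $\nabla f$. For $n\ge1$, property (a) gives $\psi(v_n^1)=\frac14+O(\delta^3)$ and $\psi(v_n^2)=-\frac14+O(\delta^3)$. Hence, for large $M$, the affine functions $k^1=\ell+M\psi$ and $k^2=\ell-M\psi$ satisfy

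$$k^1(v_n^1)\ge1,\qquad k^2(v_n^2)\ge1,\qquad k^2(v_n^1)\le-1\qquad(n\ge1).\tag{5.1}$$

Let $y_0^i$ be the Bregman projection of $x_0$ onto $\{k^i\ge0\}$, and put $\zeta_0^i=\nabla f(x_0)-\nabla f(y_0^i)$. Since $k^i(x_0)<0$, (2.1) provides $\mu_i>0$ such that

$$\langle\zeta_0^i,y_0^i-x\rangle=\mu_ik^i(x)\qquad(x\in X).\tag{5.2}$$

For $n\ge1$, put $y_n^i=v_n^i$.

**Claim 1:** *There is $\bar x\in X$ such that $\langle\zeta_n^i,y_n^i-\bar x\rangle\ge0$ for $i=1,2$ and all $n\ge0$.*

Take

$$\bar x=w+e+\theta z-\sum_{m\ge0}2^{-m}u_m,$$

where $\theta$ is determined by $\psi(\bar x)=0$. Since $\langle h-\tau b,z\rangle=1$, we have $\theta=O(1)$. By (a) and (b),

$$k^i(\bar x)=\ell(\bar x)\ge1-\kappa\|e\|-3\kappa-O(\delta^3)>0.$$

By (5.2), this settles the case $n=0$. For $n\ge1$, Lemma 1 and (c) give

$$\langle\zeta_n^i,v_n^i-\bar x\rangle\ge\rho\,(2^{-(n-1)}-2^{-n})-O(\delta_{n-2}^3).$$

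The right-hand side is positive because $\delta_{n-2}^3\le\delta^n$. This proves Claim 1.

**Claim 2:** *If $L$ is large enough, then each of the two sets $\{(y_n^i,\zeta_n^i/\lambda_n):n\ge0\}\cup\{(\bar x,0)\}$ is monotone.*

By Claim 1 and (3.13), it is enough to compare the index $0$ with an index $n\ge1$. By (5.1) and (5.2),

$$\Big\langle\frac{\zeta_0^i}{\lambda_0}-\frac{\zeta_n^i}{\lambda_n},\,y_0^i-v_n^i\Big\rangle\ge\frac{\mu_i}{\lambda_0}-\frac{2\kappa(\|y_0^i\|+4)}{L\lambda_0}.$$

This is nonnegative for a choice of $L$ independent of $\{\lambda_n\}$, which proves Claim 2.

Let $A_1,A_2$ be maximal monotone extensions of these sets. Then $\bar x\in Z$, and $Z\subset\{k^2\ge0\}$ by (5.2). In view of (5.1), the next claim finishes the proof.

**Claim 3:** *The exact algorithm generates $x_{n+1}=v_n^1$ for all $n\ge0$.*

By (5.2), $H_0=\{k^1\ge0\}\cap\{k^2\ge0\}$. This set contains $v_0$, and $\ell=\frac12(k^1+k^2)$. So $x_1=v_0$ by (2.1).

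Suppose that $x_n=v_{n-1}^1$. The pairs $(v_n^i,\zeta_n^i/\lambda_n)$ then solve the resolvent equations in (1.1). The point $v_n^1$ lies on the boundary of $H_n^1$ and, by (e), on the boundary of $W_n$. It also lies in $H_n^2$, since (a) and Lemma 1 give

$$\langle\zeta_n^2,v_n^1-v_n^2\rangle=\rho(t_n^1-t_n^2)+O(\delta_{n-1}^2)<0.$$

Finally, $q_n^1+b=(q_{n-1}^1+b)-\zeta_n^1$. Thus (2.1) holds at $v_n^1$, with multipliers $1$, $1$ and $0$ for $W_n$, $H_n^1$ and $H_n^2$. Hence $x_{n+1}=v_n^1$. ∎

## 6. Separable Spaces

We now show that nonseparability cannot be avoided in Theorems 1 and 2. The norm below is built from classical renorming devices (see [10, Chapter II]). The convergence argument follows [19], with weak limits replacing several strong ones.

**Theorem 3.** *Every separable reflexive Banach space has an equivalent norm $|\cdot|$ such that $f=\frac12|\cdot|^2$ is a Legendre function with the following property. Let $A_1,\dots,A_N$ be maximal monotone, and assume that $\liminf_n\lambda_n^i>0$ and $\lambda_n^i\eta_n^i\to0$ for each $i$. If $Z\ne\varnothing$, then* (1.1) *is well defined for each $x_0$ and converges strongly to $\operatorname{proj}_Z^f(x_0)$. If $Z=\varnothing$, then $\|x_n\|\to\infty$ for every sequence satisfying* (1.1).

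**Proof.** We may assume that $\|\cdot\|$ is smooth and locally uniformly convex [10, Chapter II]. The function $f_0=\frac12\|\cdot\|^2$ satisfies

$$4D_{f_0}(y,x)\ge2\|x\|^2+2\|y\|^2-\|x+y\|^2,$$

so $D_{f_0}(y_n,x)\to0$ implies $y_n\to x$.

By separability, there are bounded linear operators $S:X\to\ell^2$ and $V:\ell^2\to X$ such that $S$ and $V^*$ are injective. Put

$$f_1(x)=f_0(x)+\tfrac12\|Sx\|_2^2,\qquad f(x)=\min_{a\in\ell^2}\big\{f_1(x-Va)+\tfrac12\|a\|_2^2\big\}.$$

Then $f=\frac12|\cdot|^2$ for an equivalent norm. Let $a_x$ be the minimizer and let $\hat x=x-Va_x$. The smooth function $f_1(\cdot-Va_x)+\frac12\|a_x\|_2^2$ majorizes $f$ and agrees with it at $x$. So $f$ is Gâteaux differentiable, $\nabla f(x)=\nabla f_1(\hat x)$ and $a_x=V^*\nabla f(x)$. Substitution gives

$$D_f(y,x)=D_{f_0}(\hat y,\hat x)+\tfrac12\|S(\hat y-\hat x)\|_2^2+\tfrac12\|a_y-a_x\|_2^2.\tag{6.1}$$

Hence $D_f(y_n,x)\to0$ implies $y_n\to x$. In particular, $|\cdot|$ is strictly convex as well as smooth, so $f$ is Legendre [1].

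**Claim 1:** *If $\{x_n\}$ is bounded and $D_f(y_n,x_n)\to0$, then $y_n-x_n$ and $\nabla f(x_n)-\nabla f(y_n)$ tend weakly to zero, and $\langle\nabla f(x_n)-\nabla f(y_n),y_n\rangle\to0$.*

We have

$$D_f(y,x)\ge\tfrac12(|y|-|x|)^2.\tag{6.2}$$

So $\{y_n\}$ is bounded and $f(x_n)-f(y_n)\to0$. By (6.1), both $S(y_n-x_n)$ and $V^*(\nabla f(x_n)-\nabla f(y_n))$ tend to zero. Reflexivity and the injectivity of $S$ and $V^*$ give the two weak limits. The last assertion follows from the identity

$$\langle\nabla f(x)-\nabla f(y),y\rangle=f(x)-f(y)-D_f(y,x).$$

**Claim 2:** *If a sequence satisfying* (1.1) *has a bounded subsequence, then it is bounded and its weak cluster points lie in $Z$.*

Since $x_{n+1}\in W_n$, we have $D_f(x_{n+1},x_n)+D_f(x_n,x_0)\le D_f(x_{n+1},x_0)$. Thus $\{D_f(x_n,x_0)\}$ is nondecreasing and bounded. So $\{x_n\}$ is bounded and $D_f(x_{n+1},x_n)\to0$.

Since $x_{n+1}\in H_n^i$,

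$$
\begin{aligned}
D_f(x_{n+1},x_n)-D_f(y_n^i,x_n)&=D_f(x_{n+1},y_n^i)+\lambda_n^i\langle\xi_n^i-\eta_n^i,y_n^i-x_{n+1}\rangle\\
&\ge-\|\lambda_n^i\eta_n^i\|\,\|y_n^i-x_{n+1}\|.
\end{aligned}
$$

By (6.2), $\{y_n^i\}$ is bounded, and therefore $D_f(y_n^i,x_n)\to0$. Claim 1 now shows that $\xi_n^i\rightharpoonup0$ and $\langle\xi_n^i,y_n^i\rangle\to0$.

Suppose that $x_n\rightharpoonup v$ along a subsequence. Then $y_n^i\rightharpoonup v$ along it too. Passing to the limit in $\langle\xi-\xi_n^i,x-y_n^i\rangle\ge0$, we obtain $\langle\xi,x-v\rangle\ge0$ whenever $\xi\in A_ix$. By maximality, $v\in Z$. This proves Claim 2, and with it the assertion for $Z=\varnothing$.

Now let $Z\ne\varnothing$ and $\tilde u=\operatorname{proj}_Z^f(x_0)$. The resolvent equations are solvable because $\nabla f+\lambda A_i$ is surjective [20]. Monotonicity and induction give $Z\subset H_n\cap W_n$. So the sequence is well defined, and $D_f(x_n,x_0)\le D_f(\tilde u,x_0)$.

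By Claim 2 and weak lower semicontinuity, its only weak cluster point is $\tilde u$. Consequently,

$$D_f(x_n,\tilde u)\le\langle\nabla f(\tilde u)-\nabla f(x_0),\tilde u-x_n\rangle\to0,$$

and $x_n\to\tilde u$. ∎

**Corollary 1.** *Let $\mathfrak m$ be an infinite cardinal. Every reflexive Banach space of density character $\mathfrak m$ has an adequate function if and only if $\mathfrak m=\aleph_0$.*

**Proof.** Theorem 3 covers $\mathfrak m=\aleph_0$. For uncountable $\mathfrak m$, apply Theorem 1 to the $\ell^2$-sum of the space of Proposition 1 and a Hilbert space of density character $\mathfrak m$. ∎

## 7. An Application to Convex Minimization

It is observed in [19, Remark 1] that uniform differentiability of $f$ is unnecessary when $\lambda_n\to\infty$. In our space, large parameters do not rescue the algorithm, even for the minimization problem treated in [19, Section 6].

**Proposition 3.** *Let $X$ be a reflexive Banach space with property* (P) *and let $f:X\to\mathbb R$ be a Legendre function. Then there are $x_0\in X$, an increasing sequence $\lambda_n\to\infty$ and a convex Lipschitz function $F:X\to\mathbb R$ which attains its minimum, such that a closed hyperplane strictly separates the exact iterates of* (1.1)*, with $N=1$ and $A=\partial F$, from the minimizers of $F$.*

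**Proof.** We use the objects from the proof of Theorem 1; the sequences $\{x_n\}$ and $\{\zeta_n\}$ there do not depend on $\{\lambda_n\}$. Put $c_0=\frac18$ and $c_n=\delta_{n-1}/2$ for $n\ge1$. Let $\lambda_0=1$ and $\lambda_{n+1}=\lambda_n/c_n$, and define

$$F(x)=\max\Big\{0,\ \tfrac12\big(\tfrac58-\chi(x)\big),\ \sup_{n\ge0}F_n(x)\Big\},\qquad F_n(x)=\frac{c_n+\langle\zeta_n,x-v_n\rangle}{\lambda_n}.$$

This function is convex and Lipschitz.

Each $F_n$ is nonpositive at $w+\frac34z$ and at every $v_m$ with $m>n$. For $n\ge1$ this follows from (3.12) and (3.13), and for $n=0$ from $\zeta_0=-h-q_0$. Thus $\min F=F(w+\frac34z)=0$, and every minimizer satisfies $\chi\ge\frac58$.

For $m>n$ we also have $F_m(v_n)\le1/\lambda_m\le c_n/\lambda_n=F_n(v_n)$. The second term in the definition of $F$ is less than $\frac18$ at $v_0$ and is negative at the other points $v_n$. Hence $F(v_n)=F_n(v_n)$, so that $\zeta_n/\lambda_n\in\partial F(v_n)$ for all $n$. The exact algorithm therefore generates the sequence $\{x_n\}$ of Theorem 1, on which $\chi\le\frac9{16}$. ∎
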